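# Sampling across Barriers with an Inexact Surrogate

Claude

*Autonomous unpublished manuscript*

Labels: *Markov Chain Monte Carlo, Surrogates, Multimodality, Query Complexity*

**Abstract.** A surrogate potential can match the gradient of a multimodal target closely and still misjudge the weights of its modes by arbitrarily large factors. We determine how many evaluations of the exact potential it takes to repair this, for every surrogate and in every dimension. Let $N(R)$ be the largest number of disjoint sets from which the Langevin diffusion of the surrogate escapes at a rate below $R$. Suppose that the root-mean-square gradient error under the target is at most $\eta$. At fixed accuracy, the optimal number of exact evaluations for sampling, and for estimating the normalisation constant, is then $N(\eta^2)$, up to universal constants in the count and in $\eta$. The upper bound is attained by a gradient-free Metropolis–Hastings chain and requires no convexity, isoperimetry or warm start. The lower bound covers all adaptive algorithms, even those that receive every derivative of the target. We also identify the dependence on the accuracy up to logarithms, treat uniformly bounded gradient errors, and show that the cost of learning the target is given by the eigenvalue count of the surrogate.

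## 1 Motivation

Suppose that samples are required from a measure $\Pi$ on $\mathbb R^d$ with density $\pi\propto e^{-f}$, that $f$ is expensive to evaluate, and that a cheap approximation $g$ is available. Surrogate transitions [Liu01], delayed acceptance [CF05] and its multilevel form [Lyk+23] use $g$ to generate proposals and consult $f$ only to accept or reject them. The natural measure of their cost is the number of evaluations of $f$.

Under convexity, this cost is controlled by the gradient error of the surrogate. Kutri and Scheichl [KS26] introduced DART, which proposes from a localised and tempered surrogate. They proved a mixing time of order $\kappa\max\{\kappa,d\}$ for strongly log-concave targets with condition number $\kappa$, given a warm start and a bound on $\nabla f-\nabla g$. In a related setting, Gopi, Lee and Liu [GLL22] sample with $\tilde{\mathcal O}(\eta^2/\lambda)$ evaluations when $g$ is $\lambda$-strongly convex and $f-g$ is convex and $\eta$-Lipschitz.

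Surrogates have more to offer on multimodal targets, where sampling without side information can require exponentially many evaluations [GLR18, HZ25]. The experiments in [KS26, Section 4.3] show that tempered surrogate proposals cross barriers which trap local samplers, but they take $g=f$. An inexact surrogate behaves differently. A gradient error of size $\eta$ can distort the relative weight of two modes at distance $\Delta$ by a factor $e^{\eta\Delta}$. The same defect is familiar from score matching [WK20, KHR23]. Importance sampling from the surrogate is no remedy, since its cost is exponential in the relative entropy [CD18].

Some special cases are understood. Koehler, Lee and Vuong [KLV25] recover the weights under a higher-order spectral gap, but need samples from the target to do so. Monmarché [Mon26] reweights modes that have already been found. For a standard Gaussian surrogate with Lipschitz error, [GT26] gives exact samplers with dimension-free cost, together with lower bounds. We know of no result that identifies the cost for a general surrogate.

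### Contributions

The main result, Theorem 3.1, does so for every $g$. If $\mathbb E_\Pi|\nabla f-\nabla g|^2\le\eta^2$, the optimal number of exact evaluations is the number of disjoint sets in which the surrogate diffusion remains for a time of order $\eta^{-2}$ or longer. Dimension, barrier heights, and the shapes and weights of the modes matter only through this count. At fixed accuracy an independence sampler is optimal. Thus, once a surrogate is given, adaptivity and derivatives of the target improve the worst-case cost only by constant factors in the count and in $\eta$.

The second result, Theorem 3.3, concerns a uniform bound on the gradient error. The accuracy then enters only through logarithms, and an independence sampler is again nearly optimal for every surrogate.

The third result, Theorem 3.5, concerns long runs. A pilot phase corrects the surrogate, after which the mixing time is constant at fixed accuracy. The optimal cost of learning the target in this way is an eigenvalue count $D(\eta^2)$, which can be far larger than $N(\eta^2)$.

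| Task, at fixed accuracy | Exact evaluations | $k$ separated wells, small $\eta$ | Standard Gaussian, large $\eta$, $d\ge\eta^4$ |
|---|---|---|---|
| Sampling or normalising | $N(\eta^2)$ | $k$ | $e^{\Theta(\eta^2)}$ |
| Learning the density | $D(\eta^2)$ | $k$ | $d^{\Theta(\eta^2)}$ |

All bounds count evaluations of $f$ and treat computation with $g$ as free. We do not claim that the optimal proposal can always be constructed efficiently. Section 3.3 gives explicit alternatives.

The central tool is Lemma 5.1. It converts a bound on the number of disjoint metastable sets into one function that approximately dominates all functions of small energy. Higher-order Cheeger inequalities [LOT14, LRTV12, Mic15] relate disjoint sets to eigenvalues, with a loss that grows with the number of sets. Our lemma bypasses eigenvalues and has no such loss. Its proof draws on the minimax argument behind the redundancy–capacity theorem [Hau97], the uncrossing of fractional covers in [Ban+14], and the device of retaining the largest of several random functions in [LRTV12].

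Section 2 fixes the setting, Section 3 states the results, and Section 4 evaluates them in examples. The proofs are in Section 5, with auxiliary results in Appendix A.

## 2 Preliminaries

### 2.1 Notation

A *potential* is a locally Lipschitz function $f:\mathbb R^d\to\mathbb R$ with $Z_f:=\int e^{-f}\,\mathrm dx<\infty$. We fix a surrogate potential $g$ and denote its probability measure by $\tilde\Pi$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\tilde\Pi)$, $|\cdot|$ for the Euclidean norm, and $a_+=\max\{a,0\}$. Total variation is the supremum over measurable sets. The letters $c,C$, and the constants implied by $\lesssim$ and $\asymp$, are universal.

The energy

$$\mathcal E(\phi):=\int|\nabla\phi|^2\,\mathrm d\tilde\Pi$$

is a closed form on the Sobolev space $H^1(\tilde\Pi)$, in which $C_c^\infty$ is dense. Let $\mathcal A=-\Delta+\nabla g\cdot\nabla$ be the associated non-negative self-adjoint operator. The semigroup $P_t=e^{-t\mathcal A}$ describes the Langevin diffusion of the surrogate. Each $P_t$ is a Markov operator and a contraction on $L^2(\tilde\Pi)$.

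### 2.2 Gradient Fidelity and Query Complexity

For $\eta>0$ we consider two classes of target potentials,

$$\mathcal F_2(\eta):=\{f:\ \mathbb E_\Pi|\nabla f-\nabla g|^2\le\eta^2\},\qquad \mathcal F_\infty(\eta):=\{f:\ f-g\text{ is }\eta\text{-Lipschitz}\}.$$

The first condition bounds the score matching loss. The second is a global form of the fidelity condition in [KS26], and implies the first.

An *algorithm* knows $g$ and $\eta$, may randomise, and chooses query points adaptively. A query at $x$ reveals the germ of $f$ at $x$, and hence its value and all derivatives that exist there. For $*\in\{2,\infty\}$, let $Q_*(\eta,\delta)$ be the least integer $n$ with the following property: some algorithm, on every $f\in\mathcal F_*(\eta)$, makes at most $n$ queries in expectation and returns a point whose law is within $\delta$ of $\Pi$ in total variation. Our upper bounds use function values only.

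### 2.3 Metastable Sets

**Definition 2.1 (Metastability Count).** The *escape rate* of a non-empty open set $B$ is its principal Dirichlet eigenvalue,

$$\operatorname{esc}(B):=\inf\big\{\mathcal E(\phi)/\|\phi\|^2:\ 0\ne\phi\in C_c^\infty(B)\big\}.$$

For $R>0$, let $N(R)\in\mathbb N\cup\{\infty\}$ be the supremum of the number of pairwise disjoint open sets with escape rate less than $R$.

The escape rate is the exponential rate at which the diffusion killed outside $B$ loses mass. Since $\operatorname{esc}(\mathbb R^d)=0$, we have $N(R)\ge1$. Truncation and mollification give, for every non-zero, non-negative, locally Lipschitz $\chi\in H^1(\tilde\Pi)$,

$$\operatorname{esc}(\{\chi>0\})\le\mathcal E(\chi)/\|\chi\|^2.\tag{2.1}$$

Let $D(R)$ be the dimension of the spectral subspace of $\mathcal A$ for the interval $[0,R)$. Functions with disjoint supports are orthogonal both in $L^2(\tilde\Pi)$ and in energy, so $N(R)\le D(R)$.

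### 2.4 Independence Samplers

Let $\nu$ be a probability measure with positive density, and put $W=\mathrm d\Pi/\mathrm d\nu$. At state $x$, the independence sampler draws $z\sim\nu$ and accepts it with probability $\min\{1,W(z)/W(x)\}$. This takes one new evaluation of $f$ and no normalisation constants. The transition operator $T$ is reversible with respect to $\Pi$. We always start the chain from $\nu$, and write

$$t_\delta(\nu):=\inf\{n:\ \|T^n\nu-\Pi\|_{\mathrm{TV}}<\delta\}.$$

A standard coupling, recalled in Lemma A.1, gives for every $K\ge1$

$$\|T^n\nu-\Pi\|_{\mathrm{TV}}\le2\,\Pi(W>K)+e^{-n/(2K)}.\tag{2.2}$$

## 3 Flattened Surrogate Transitions

We represent the target by the square root of its relative density, $\psi:=(\mathrm d\Pi/\mathrm d\tilde\Pi)^{1/2}\propto e^{(g-f)/2}$. Then

$$\|\psi\|=1,\qquad\mathcal E(\psi)=\tfrac14\,\mathbb E_\Pi|\nabla f-\nabla g|^2.\tag{3.1}$$

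Gradient fidelity is therefore a bound on the energy of $\psi$. It allows the target to concentrate on any set with escape rate well below $\eta^2$, however little mass the surrogate gives to that set. A reliable proposal has to visit all such sets.

As in umbrella sampling [TV77], we add a bias to the surrogate. For $0\le U\in L^2(\tilde\Pi)$, the *flattened surrogate* is the probability measure

$$\nu_U(\mathrm dx)\propto\big(1+U(x)^2\big)e^{-g(x)}\,\mathrm dx.$$

The corresponding independence sampler accepts with probability

$$\alpha(x,z)=\min\left\{1,\ \frac{e^{g(z)-f(z)}}{e^{g(x)-f(x)}}\cdot\frac{1+U(x)^2}{1+U(z)^2}\right\}.$$

Here $W>4(1+\|U\|^2)$ implies $\psi>2U$. By (2.2), for $\delta\le1/4$,

$$\Pi(\psi>2U)\le\delta/4\quad\Longrightarrow\quad t_\delta(\nu_U)\lesssim(1+\|U\|^2)\log(1/\delta).\tag{3.2}$$

We thus need one function $U$ of small norm that dominates every admissible $\psi$ on most of its mass. Exact domination is impossible for $d\ge2$, where bounded energy gives no pointwise control. Projection onto the slow eigenfunctions gives $\|U\|^2$ of order $D(C\eta^2)$, which grows with the dimension even for a Gaussian surrogate. We show that $N$ can take the place of $D$, and that nothing smaller is possible.

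### 3.1 A Mixing Time Guarantee and Its Converse

A part of the target with mass $s$ can occupy a set with escape rate of order $\eta^2/s$, and has to be found with probability of order $s$. This suggests the quantity

$$M(\eta,\delta):=\sup_{\delta\le s\le1}s\,N(\eta^2/s).$$

**Theorem 3.1.** *Let $g$ be any potential on $\mathbb R^d$, let $\eta>0$, and let $\delta\in(0,1/4]$.*

*(i) Upper bound. There is a flattened surrogate $\nu$, depending only on $g$, $\eta$ and $\delta$, such that for every $f\in\mathcal F_2(\eta)$*

$$t_\delta(\nu)\lesssim\min\Big\{N(C\eta^2/\delta),\ M(C\eta,\delta)\log^2\tfrac1\delta\Big\}\,\log\tfrac1\delta.$$

*(ii) Lower bound. The query complexity satisfies*

$$Q_2(\eta,\delta)\ge\tfrac14M(\eta/3,\delta)-1.$$

*This remains true if only targets with $f-g\in C_c^\infty$ are admitted.*

**Corollary 3.2.** *For every $g$ and every $\eta>0$,*

$$\tfrac14N(\eta^2/9)-1\ \le\ Q_2(\eta,1/4)\ \le\ C\,N(C\eta^2).$$

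*Moreover, the number of queries needed to estimate $Z_f$ within a factor of two, with probability at least $3/4$ for each $f\in\mathcal F_2(\eta)$, lies between $\tfrac12N(\eta^2/4)$ and $C\,N(C\eta^2)$.*

### 3.2 Uniform Gradient Fidelity

A uniform bound excludes steep features of small mass, and this improves the dependence on $\delta$. It can also prevent some metastable sets from carrying appreciable target mass, so $N$ need no longer give a lower bound. We therefore also compare the independence sampler directly with the best possible algorithm.

**Theorem 3.3.** *Let $g$ be any potential, let $\eta>0$, and let $\delta\in(0,1/4]$.*

*(i) There is a flattened surrogate $\nu$ such that for every $f\in\mathcal F_\infty(\eta)$*

$$t_\delta(\nu)\lesssim N\big(C\eta^2\log^2\tfrac1\delta\big)\,\log\tfrac1\delta.$$

*(ii) Let $p\ge2$, and suppose that $q:=1+Q_\infty\big((2p-1)\eta,\,1/4\big)$ is finite. There is a proposal $\nu$, independent of $\delta$, such that for every $f\in\mathcal F_\infty(\eta)$*

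$$\int W^p\,\mathrm d\nu\le10\,(24pq)^p\qquad\text{and}\qquad t_\delta(\nu)\lesssim p\,q\,(q/\delta)^{1/(p-1)}\log\tfrac1\delta.$$

For example, suppose that some algorithm, of any kind, handles gradient error $3\eta$ with fewer than $q$ queries. Then a fixed gradient-free proposal handles error $\eta$ with $\mathcal O(q^2)$ evaluations at fixed accuracy. A larger constant in place of $3$ brings the exponent arbitrarily close to one.

### 3.3 Practical Aspects

The proposals above come from convex feasibility problems in function space. The following two choices are explicit.

**Proposition 3.4.** *Let $f\in\mathcal F_2(\eta)$.*

*(i) Suppose that $\tilde\Pi=\sum_{i=1}^kp_i\mu_i$ with $p_i>0$, where each probability measure $\mu_i$ satisfies the Poincaré inequality $\lambda\operatorname{Var}_{\mu_i}\phi\le\int|\nabla\phi|^2\,\mathrm d\mu_i$. Then $\nu=k^{-1}\sum_i\mu_i$ satisfies $\Pi(W>4k)\le\eta^2/\lambda$.*

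*(ii) Suppose that $\operatorname{tr}P_{2t}<\infty$, and let $(\lambda_j,e_j)$ be the orthonormal eigenpairs of $\mathcal A$. Then $\nu\propto\big(\sum_je^{-2t\lambda_j}e_j^2\big)\tilde\Pi$ satisfies $\Pi(W>4\operatorname{tr}P_{2t})\le t\eta^2$.*

The second proposal weights each point by the return density of the surrogate diffusion. It is a smoothed Christoffel measure [CM17], and its normalisation $\operatorname{tr}P_{2t}$ is the count of metastable states used in [BK01]. For $g(x)=a|x|^2/2$, Mehler's formula gives $\nu\propto e^{-\theta g}$ with $\theta=\tanh(at)$. Flattening thus reduces to tempering, as used in DART, for a single isotropic well.

When many samples are required, it pays to correct the surrogate first. Let $\mathrm H$ denote the $L^2$ distance between the square roots of two densities.

**Theorem 3.5.** *Let $g$ be any potential and let $\eta,R>0$.*

*(i) If $D(R)<\infty$, then from $\mathcal O(D(R))$ non-adaptive random evaluations of $f\in\mathcal F_2(\eta)$ one can construct a probability measure $\hat\Pi$ with $\mathbb E\,\mathrm H^2(\Pi,\hat\Pi)\lesssim\eta^2/R$. With the proposal $\nu=(\hat\Pi+\tilde\Pi)/2$,*

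$$\mathbb E\,\|T^n\nu-\Pi\|_{\mathrm{TV}}\le C\eta^2/R+e^{-n/16}.$$

*(ii) If $D(R)\ge2n+3$, then every estimator based on $n$ adaptively chosen function values has $\mathbb E\,\mathrm H^2(\Pi,\hat\Pi)\gtrsim\min\{1,\eta^2/R\}$ for some $f\in\mathcal F_2(\eta)$.*

**Remark 3.6.** The construction in (i) is a weighted least-squares fit of $e^{(g-f)/2}$ by the slow eigenfunctions of the surrogate. Take $R\asymp\eta^2$ and suppose that $2\le k:=D(R)<\infty$. By Lemma A.3 and Corollary 3.2,

$$k\lesssim N(C\eta^2\log k)\lesssim1+Q_2\big(C\eta\sqrt{\log k},\,1/4\big).$$

Up to a factor $\sqrt{\log k}$ in the fidelity, this explicit correction therefore costs no more than a single sample from the best algorithm.

## 4 Examples

All costs in this section refer to fixed accuracy.

### 4.1 Multimodal Surrogates

Let $\tilde\Pi$ be a mixture as in Proposition 3.4(i). Every $(k+1)$-dimensional space of test functions contains a non-zero $\phi$ with mean zero under each $\mu_i$, and for this function $\mathcal E(\phi)\ge\lambda\|\phi\|^2$. Hence $N(\lambda)\le D(\lambda)\le k$. If $\eta^2\le c\lambda$, then $\mathcal O(k)$ evaluations suffice, whatever the dimension, weights and locations of the components. Once the components are far enough apart, $N(\eta^2/9)\ge k$, and this order is necessary.

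For larger errors, suppose that each component satisfies the log-Sobolev inequality $\operatorname{Ent}_{\mu_i}(\phi^2)\le(2/\lambda)\int|\nabla\phi|^2\,\mathrm d\mu_i$. Among $n$ disjoint sets, one set $B$ has $\sum_i\mu_i(B)\le k/n$. For $\phi$ supported in $B$, Jensen's inequality gives $\operatorname{Ent}_{\mu_i}(\phi^2)\ge\log(n/k)\int\phi^2\,\mathrm d\mu_i$. Thus $\operatorname{esc}(B)\ge\frac\lambda2\log(n/k)$, and

$$N(R)\le k\,e^{2R/\lambda},\qquad Q_2(\eta,1/4)\lesssim k\,e^{C\eta^2/\lambda}.$$

### 4.2 Quadratic Surrogates

Let $g(x)=\lambda|x|^2/2$. For $j\le d$, the $2^j$ orthants in the first $j$ coordinates have escape rate at most $j\lambda$, as the test function $|x_1\cdots x_j|$ shows. With Section 4.1, this gives

$$\log Q_2(\eta,1/4)\asymp\eta^2/\lambda\qquad\text{for }C\le\eta^2/\lambda\le d.$$

A cost polynomial in $\eta^2/\lambda$ therefore requires an assumption on the target beyond gradient fidelity, such as the convexity used in [KS26, GLL22]. For this surrogate, $D(R)=\binom{d+j}{j}$, where $j$ is the largest integer below $R/\lambda$. Sampling has a dimension-free cost, whereas learning does not.

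### 4.3 Targets without a Surrogate

Suppose we know only that $\mathbb E_\Pi|\nabla f|^2\le I$ and $\mathbb E_\Pi|x|^2\le V$. The quadratic surrogate with $\lambda=\sqrt{I/V}$ gives $f\in\mathcal F_2(2\sqrt I)$. Since $N(R)\le D(R)\le\big(e+eR/(\lambda d)\big)^d$, Corollary 3.2 shows that

$$\big(C+C\,IV/d^2\big)^{d/2}$$

function values suffice. If $\nabla f$ is $L$-Lipschitz, we may take $I=Ld$. This recovers the bound $(LV/d)^{\mathcal O(d)}$ of He and Zhang [HZ25] at fixed accuracy, with the explicit exponent $d/2$ and without gradient queries.

## 5 Proofs

Section 5.1 constructs an envelope for functions of bounded energy. Section 5.2 combines envelopes across scales, and Section 5.3 proves the matching lower bounds. The remaining results follow in Sections 5.4 and 5.5. In upper bounds we assume that the counts involved are finite, since otherwise there is nothing to prove.

We use twice the following form of the minimax theorem, a consequence of separation in $\mathbb R^n$. If $F_1,\dots,F_n$ are finite, non-negative, convex functions on a convex set $X$, there is a probability vector $(\omega_i)$ such that

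$$\inf_{x\in X}\max_iF_i(x)=\inf_{x\in X}\sum_i\omega_iF_i(x).\tag{5.1}$$

### 5.1 From Disjoint Sets to an Envelope

**Lemma 5.1.** *Let $E>0$. There is $u\ge0$ with $\|u\|^2\le32\,N(64E)$ such that*

$$\big\|(|\phi|-u)_+\big\|\le\tfrac14\qquad\text{whenever}\quad\|\phi\|\le1\ \text{ and }\ \mathcal E(\phi)\le E.$$

**Proof.** Put $R=64E$, $m=32N(R)$ and $X=\{u\ge0:\|u\|^2\le m\}$. By density, and by passing to $|\phi|$, it suffices to consider non-negative, compactly supported Lipschitz functions $\phi$.

The set $X$ is weakly compact. Each map $u\mapsto\|(\phi-u)_+\|^2$ is convex and continuous, hence weakly lower semicontinuous. By the finite intersection property, it suffices to treat a finite family of functions $\phi$. By (5.1), it then suffices to show that for every random element $\phi$ of this family, some $u\in X$ satisfies

$$\mathbb E\,\|(\phi-u)_+\|^2\le\tfrac1{16}.\tag{5.2}$$

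Choose $u(x):=\big(m\,\mathbb E\,\phi(x)^2\big)^{1/2}$, which lies in $X$. Let $\phi_1,\dots,\phi_m$ be independent copies of $\phi$, and set

$$\chi_i:=\Big(\phi_i-\max_{j\ne i}\phi_j\Big)_+.$$

We bound $\sum_i\|\chi_i\|^2$ from both sides.

At every point, $\mathbb E\max_{j\ne i}\phi_j\le\big(\mathbb E\sum_j\phi_j^2\big)^{1/2}=u$. The map $y\mapsto(a-y)_+^2$ is convex and non-increasing. Jensen's inequality, applied conditionally on $\phi_i$, therefore gives

$$\mathbb E\sum_i\|\chi_i\|^2\ge m\,\mathbb E\,\|(\phi-u)_+\|^2.\tag{5.3}$$

The sets $\{\chi_i>0\}$ are open and pairwise disjoint. Almost everywhere on the $i$-th set, $\nabla\chi_i=\nabla\phi_i-\nabla\phi_j$ for some $j\ne i$. Almost everywhere outside it, $\nabla\chi_i=0$. Hence $\sum_i|\nabla\chi_i|^2\le2\sum_j|\nabla\phi_j|^2$, and

$$\sum_i\mathcal E(\chi_i)\le2mE.$$

By (2.1), at most $N(R)$ indices satisfy $\mathcal E(\chi_i)<R\|\chi_i\|^2$. For these we use $\|\chi_i\|\le1$, and for the others $\|\chi_i\|^2\le\mathcal E(\chi_i)/R$. This yields

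$$\sum_i\|\chi_i\|^2\le N(R)+\frac{2mE}{R}=\frac m{16}.$$

Together with (5.3), this proves (5.2). ∎

The spectral theorem gives $\mathcal E(P_tr)\le\|r\|^2/(2et)$, and $64/(2e)<12$. Lemma 5.1 therefore has the following consequence.

**Corollary 5.2.** *For each $t>0$ there is $u_t\ge0$ with $\|u_t\|^2\le32N(12/t)$ and the following property. If $r\ge0$ and $\|r\|\le\beta$, then $P_tr\le\beta u_t+r'$ for some $r'\ge0$ with $\|r'\|\le\beta/4$.*

### 5.2 Proof of Theorem 3.1(i)

The remainder $r'$ in Corollary 5.2 need not have small energy, so it has to be smoothed again before it can be reduced further. We arrange this by writing $\psi$ as a nested sequence of smoothing steps.

Let $J$ be the least integer with $4^J\ge256/\delta$. For $0\le j\le J$, put $E_j=4^j\eta^2$ and $\tau_j=1/E_j$. Define

$$U_0:=0,\qquad U_{j+1}:=P_{\tau_j}U_j+8\cdot2^{-j}u_{\tau_j},\qquad U:=U_{J+1}.$$

The function $U$ does not depend on the target, and

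$$\|U\|\lesssim\sum_{j=0}^J2^{-j}N(12\cdot4^j\eta^2)^{1/2}.\tag{5.4}$$

Fix $f\in\mathcal F_2(\eta)$. Let $\psi_0,\dots,\psi_{J+1}$ be the spectral projections of $\psi$ onto the intervals

$$[0,E_0),\ [E_0,E_1),\ \dots,\ [E_{J-1},E_J),\ [E_J,\infty).$$

By (3.1), $\|\psi_j\|\le2^{-j}$ for every $j$. For $j\le J$, put $a_j:=e^{(\tau_j+\dots+\tau_J)\mathcal A}\psi_j$, and put $a_{J+1}:=\psi_{J+1}$. Since $(\tau_j+\dots+\tau_J)E_j\le4/3$ and $e^{4/3}<4$, we have $\|a_j\|\le4\cdot2^{-j}$. The recursion

$$b_0:=a_0,\qquad b_{j+1}:=P_{\tau_j}b_j+a_{j+1}$$

ends at $b_{J+1}=\sum_j\psi_j=\psi$.

We claim that

$$|b_j|\le U_j+r_j\quad\text{for some }r_j\ge0\text{ with }\|r_j\|\le8\cdot2^{-j}.\tag{5.5}$$

For $j=0$, take $r_0=|a_0|$. If (5.5) holds for $j$, then positivity of $P_{\tau_j}$ and Corollary 5.2 give

$$|b_{j+1}|\le P_{\tau_j}U_j+P_{\tau_j}r_j+|a_{j+1}|\le U_{j+1}+r'+|a_{j+1}|,$$

where $\|r'\|\le2\cdot2^{-j}$. The function $r_{j+1}:=r'+|a_{j+1}|$ has norm at most $4\cdot2^{-j}$, which completes the induction.

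Thus $\psi\le U+r_{J+1}$. On the set $\{\psi>2U\}$ this forces $\psi<2r_{J+1}$, and so

$$\Pi(\psi>2U)\le4\|r_{J+1}\|^2\le64\cdot4^{-J}\le\delta/4.\tag{5.6}$$

It remains to estimate (5.4). Since $4^J<1024/\delta$, monotonicity of $N$ gives $\|U\|^2\lesssim N(C\eta^2/\delta)$. Alternatively, $s_j:=\min\{1,\,1024\cdot4^{-j}\}$ lies in $[\delta,1]$, and

$$4^{-j}N(12\cdot4^j\eta^2)\le s_j\,N(12288\,\eta^2/s_j)\le M(111\eta,\delta).$$

Hence also $\|U\|^2\lesssim(J+1)^2M(111\eta,\delta)$. Both bounds in the theorem now follow from (3.2). ∎

### 5.3 Lower Bounds and the Normalisation Constant

**Lemma 5.3.** *Let $f_0$ be a potential, and let $(f,B)$ be a random pair of a potential and a Borel set, taking finitely many values. Suppose that $f=f_0$ near every point outside $B$, and that $\Pr(x\in B)\le\varepsilon$ for every $x$. Consider an algorithm that makes at most $n$ queries in expectation on $f_0$, and run it on $f_0$ and on $f$ with the same internal randomness. Then the two runs differ with probability at most $n\varepsilon$. If the algorithm returns a point, its output on $f$ lies in $B$ with probability at most $(n+1)\varepsilon$.*

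**Proof.** The runs agree unless the run on $f_0$ queries a point of $B$. That run is independent of $B$. The expected number of its queries in $B$ is therefore at most $n\varepsilon$, and its output lies in $B$ with probability at most $\varepsilon$. ∎

**Proof of Theorem 3.1(ii).** Let $s\in(0,1)$, and let $k\le N(\eta^2/(4s))$ be a positive integer. Choose disjoint open sets $B_1,\dots,B_k$ and functions $\phi_i\in C_c^\infty(B_i)$ with $\|\phi_i\|=1$ and $\mathcal E(\phi_i)<\eta^2/(4s)$. Define

$$f_0:=g,\qquad f_i:=g-\log\Big(1+\frac s{1-s}\phi_i^2\Big).\tag{5.7}$$

The corresponding target is $\Pi_i=(1-s+s\phi_i^2)\tilde\Pi$. It satisfies $\Pi_i(B_i)\ge s$ and

$$\mathbb E_{\Pi_i}|\nabla f_i-\nabla g|^2=\int\frac{4s^2\phi_i^2|\nabla\phi_i|^2}{1-s+s\phi_i^2}\,\mathrm d\tilde\Pi\le4s\,\mathcal E(\phi_i)\le\eta^2.$$

On input $f_i$, a valid algorithm must return a point of $B_i$ with probability at least $s-\delta$. Lemma 5.3 with a uniformly random index gives $s-\delta\le(n+1)/k$. Consequently, for $s\in(\delta,1)$,

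$$Q_2(\eta,\delta)+1\ge(s-\delta)\,N\big(\eta^2/(4s)\big).$$

Given $s'\in[\delta,1]$, take $s=\min\{2s',1/2\}$. Then $s-\delta\ge s'/4$ and $4s\le9s'$. Taking the supremum over $s'$ proves the claim. ∎

**Proof of Corollary 3.2.** The bounds on $Q_2$ are the case $\delta=1/4$ of Theorem 3.1.

For the lower bound on estimating $Z_f$, take $s=4/5$ in (5.7), so that $Z_{f_i}=5Z_{f_0}$. No answer is within a factor of two of both values. The runs on $f_0$ and $f_i$ must therefore differ with probability at least $1/2$, and Lemma 5.3 gives $n\ge k/2$.

For the upper bound, (5.6) with $\delta=1/8$ provides $\nu$ and $K\lesssim N(C\eta^2)$ with $\Pi(W>K)\le1/32$. The importance sampling estimator based on independent $X_1,\dots,X_n\sim\nu$ equals $Z_f\,n^{-1}\sum_iW(X_i)$. Take $n\ge128K$ and split the average according to whether $W\le K$. The first part has mean in $[31/32,1]$ and variance at most $K/n$, so it deviates from its mean by $1/4$ or more with probability at most $1/8$. The second part has mean at most $1/32$, so it exceeds $1/4$ with probability at most $1/8$. Outside these two events, the average lies in $[1/2,2]$. ∎

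### 5.4 Proof of Theorem 3.3

**Part (i).** Put $\ell=\lceil\log(1/\delta)\rceil+3$, $t=(\eta\ell)^{-2}$ and $s=\ell t$. Applying Corollary 5.2 $\ell$ times gives

$$P_s\psi\le V+r,\qquad V:=\sum_{j=0}^{\ell-1}4^{-j}P_{(\ell-1-j)t}\,u_t,\qquad\|r\|\le4^{-\ell}.$$

The function $V$ does not depend on $f$, and $\|V\|^2\lesssim N(12\eta^2\ell^2)$.

Next we compare $\psi$ with $P_s\psi$. The function $\varphi:=(\ell+1)\log\psi$ has Lipschitz constant at most $(\ell+1)\eta/2$. By Jensen's inequality and Lemma A.2,

$$\mathbb E_\Pi\Big(\frac{\psi}{P_s\psi}\Big)^{\ell}\le\int\psi^{\ell+2}P_s(\psi^{-\ell})\,\mathrm d\tilde\Pi=\big\langle\psi,\,e^{\varphi}P_s(e^{-\varphi}\psi)\big\rangle\le e^{(\ell+1)^2/(4\ell)}\le e^{\ell}.$$

Hence $\Pi(\psi>e^2P_s\psi)\le e^{-\ell}$. Outside this event, $\psi>2e^2V$ implies $\psi<2e^2r$. Therefore

$$\Pi(\psi>2e^2V)\le e^{-\ell}+4e^4\,16^{-\ell}\le\delta/4,$$

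and (3.2) applies with $U=e^2V$.

**Part (ii).** We show that if every proposal has heavy-tailed weights for some target, then raising the density ratio to the power $p$ produces modes that no algorithm can find.

Let $\mathcal C$ be the set of probability densities with respect to $\tilde\Pi$ whose logarithm is $\eta$-Lipschitz. It is convex, since the condition $\rho(x)\le e^{\eta|x-y|}\rho(y)$ is linear in $\rho$. Put

$$\Phi(\rho,w):=\int\rho^pw^{1-p}\,\mathrm d\tilde\Pi,$$

which is convex in $w$. Fix a finite non-empty set $\mathcal S\subset\mathcal C$ and define

$$\Gamma:=\inf_{w\in\mathcal C}\max_{\rho\in\mathcal S}\Phi(\rho,w).$$

Jensen's inequality gives $\Gamma\ge1$, and the uniform mixture of $\mathcal S$ shows that $\Gamma<\infty$. We claim that $\Gamma\le10(24pq)^p$.

Apply (5.1) on the convex set of those $w\in\mathcal C$ for which the maximum is finite. This gives a random element $\rho$ of $\mathcal S$ with $\mathbb E\,\Phi(\rho,w)\ge\Gamma$ for all such $w$. Choose $w_0\in\mathcal C$ whose maximum is at most $2\Gamma$, and put

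$$w:=(1-1/p)\,w_0+\mathbb E\rho/p\ \in\ \mathcal C.$$

Since $(1-1/p)^{1-p}\le e$, we always have $\Phi(\rho,w)\le6\Gamma$. The event $G:=\{\Phi(\rho,w)\ge\Gamma/2\}$ therefore has probability at least $1/12$.

Let $a:=(\Gamma/10)^{1/p}$ and $B:=\{\rho\ge aw\}$. By Markov's inequality, for every $x$,

$$\Pr(x\in B\mid G)\le\frac{12\,\mathbb E\rho(x)}{a\,w(x)}\le\frac{12p}{a}.$$

For $b\ge1$, define the unnormalised density

$$\rho^*:=\min\big\{bw,\ \max\{w,\ a^{-p}\rho^pw^{1-p}\}\big\}.$$

It is integrable, its logarithm is $(2p-1)\eta$-Lipschitz, and it equals $w$ on the open complement of $B$. On $G$ we have $a^{-p}\Phi(\rho,w)\ge5$. Since $\mathcal S$ is finite, monotone convergence allows us to fix $b$ such that $\int\rho^*\,\mathrm d\tilde\Pi\ge4$ throughout $G$. The target with potential $f=g-\log\rho^*$ then gives $B$ a probability of at least $3/4$.

Both $f$ and $f_0:=g-\log w$ lie in $\mathcal F_\infty((2p-1)\eta)$. A valid algorithm must return a point of $B$ with probability at least $1/2$ on input $f$. Lemma 5.3, applied conditionally on $G$, gives $1/2\le12pq/a$. Hence $a\le24pq$, which proves the claim.

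To pass from $\mathcal S$ to $\mathcal C$, consider for each $\rho\in\mathcal C$ the set

$$\big\{u\ge0:\ \|u\|\le1,\ \Phi(\rho,u^2)\le10(24pq)^p+\varepsilon\big\},\qquad\varepsilon>0.$$

These sets are convex, and closed by Fatou's lemma, so they are weakly compact. By the claim they have the finite intersection property. Any $u$ in their intersection over all $\rho$ and $\varepsilon$ is positive almost everywhere, and $\nu:=u^2\tilde\Pi/\|u\|^2$ satisfies the stated moment bound.

Finally, $\Pi(W>K)\le K^{1-p}\int W^p\,\mathrm d\nu$. This is at most $\delta/4$ for

$$K=24pq\,(960pq/\delta)^{1/(p-1)}\lesssim pq\,(q/\delta)^{1/(p-1)},$$

and (2.2) completes the proof. ∎

### 5.5 Explicit Proposals and Calibration

**Proof of Proposition 3.4.** For (i), put $m_i=\int\psi\,\mathrm d\mu_i$, so that $p_im_i^2\le\|\psi\|^2=1$. As measures,

$$\Pi=\sum_ip_i\psi^2\mu_i\le2k\nu+2\sum_ip_i(\psi-m_i)^2\mu_i.$$

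The last term has total mass at most $2\mathcal E(\psi)/\lambda\le\eta^2/(2\lambda)$. On $\{W>4k\}$, the term $2k\nu$ is at most $\Pi/2$. The claim follows.

For (ii), let $v^2=\sum_je^{-2t\lambda_j}e_j^2$, so that $\|v\|^2=\operatorname{tr}P_{2t}$. The Cauchy–Schwarz inequality gives $P_t\psi\le v$. Since $(1-e^{-y})^2\le y$ for $y\ge0$,

$$\Pi(W>4\|v\|^2)=\Pi(\psi>2v)\le4\|\psi-P_t\psi\|^2\le4t\,\mathcal E(\psi)\le t\eta^2.\qquad∎$$

**Proof of Theorem 3.5(i).** We use the main theorem of Cohen and Dolbeault [CD22]. For every $k$-dimensional subspace $V$ of $L^2(\tilde\Pi)$, there are a random set of at most $Ck$ points and a weighted least-squares reconstruction $\phi\mapsto\tilde\phi\in V$ from the values at these points, such that

$$\mathbb E\|\phi-\tilde\phi\|^2\le C\min_{v\in V}\|\phi-v\|^2\qquad\text{for every }\phi\in L^2(\tilde\Pi).$$

Take for $V$ the spectral subspace of $[0,R)$, and let $\phi=e^{(g-f)/2}=\|\phi\|\psi$. By (3.1), the minimum is at most $\|\phi\|^2\eta^2/(4R)$. Put $\hat\psi=|\tilde\phi|/\|\tilde\phi\|$, with $\hat\psi=1$ if $\tilde\phi=0$, and let $\hat\Pi=\hat\psi^2\tilde\Pi$. Then

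$$\mathrm H(\Pi,\hat\Pi)=\|\psi-\hat\psi\|\le2\|\phi-\tilde\phi\|/\|\phi\|,$$

which gives the first claim. For $\nu=(\hat\Pi+\tilde\Pi)/2$, the inequality $W>8$ implies $\psi>2\hat\psi$. Hence $\Pi(W>8)\le4\mathrm H^2(\Pi,\hat\Pi)$, and (2.2) gives the second claim. ∎

**Proof of Theorem 3.5(ii).** By density, there is a subspace $V\subset C_c^\infty$ of dimension $2n+2$, orthogonal to the constants, on which $\mathcal E(v)\le R\|v\|^2$. Let $v$ be uniform on its unit sphere, put $\sigma^2=\min\{1,\eta^2/(4R)\}$, and for $\varepsilon\in(0,1]$ set

$$f:=g-\log\big(\varepsilon^2+(1+\sigma v)^2\big).$$

Then $Z_f/Z_g=1+\sigma^2+\varepsilon^2$ does not depend on $v$, and $\mathcal E(\psi)\le\sigma^2R$. Thus $f\in\mathcal F_2(\eta)$.

We may reveal the linear functional $v(x)$ at each query. Revealing more if necessary, the estimator learns $n$ coordinates of $v$ in adaptively chosen orthonormal directions. Conditionally on them, the remaining component $v^\perp$ is uniform on a sphere in a space of dimension $n+2$. By rotation invariance, $\mathbb E\|v^\perp\|^2\ge1/2$.

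For fixed $x$, the value $1+\sigma v(x)$ is conditionally of the form $b+Y$, where $b$ is known and $Y=\sigma v^\perp(x)$ is symmetric. Write $Y_1=\max\{|b|,|Y|\}$ and $Y_2=\min\{|b|,|Y|\}$. Given $|Y|$, we have $|b+Y|=Y_1\pm Y_2$ with equal probabilities. Since $|Y|=Y_1+Y_2-|b|$,

$$\operatorname{Var}|b+Y|=\operatorname{Var}Y_1+\mathbb EY_2^2\ge\tfrac12\operatorname{Var}|Y|\ge c\,\mathbb EY^2.$$

The last step holds because, for a coordinate of a uniform point on a sphere, $(\mathbb E|Y|)^2/\mathbb EY^2$ is less than one in each ambient dimension at least two and tends to $2/\pi$.

Integrating over $x$, every estimator of $|1+\sigma v|$ has mean squared error at least $c\sigma^2/2$. This function differs uniformly by at most $\varepsilon$ from $(1+\sigma^2+\varepsilon^2)^{1/2}\psi$. Choosing $\varepsilon$ to be a small constant multiple of $\sigma$ completes the proof. ∎

## References

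- [Ban+14] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor and R. Schwartz. Min-max graph partitioning and small set expansion. *SIAM J. Comput.* 43 (2014).
- [BK01] G. Biroli and J. Kurchan. Metastable states in glassy systems. *Phys. Rev. E* 64 (2001).
- [CD18] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28 (2018).
- [CD22] A. Cohen and M. Dolbeault. Optimal pointwise sampling for $L^2$ approximation. *J. Complexity* 68 (2022).
- [CF05] J. A. Christen and C. Fox. Markov chain Monte Carlo using an approximation. *J. Comput. Graph. Statist.* 14 (2005).
- [CM17] A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3 (2017).
- [Dav89] E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.
- [DJKW24] G. Deligiannidis, P. E. Jacob, E. M. Khribch and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. Preprint, 2024.
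- [GLL22] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022. arXiv:2203.00263.
- [GLR18] R. Ge, H. Lee and A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*, 2018.
- [GT26] The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
- [Hau97] D. Haussler. A general minimax result for relative entropy. *IEEE Trans. Inform. Theory* 43 (1997).
- [HZ25] Y. He and C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.
- [KHR23] F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
- [KLV25] F. Koehler, H. Lee and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*, 2025.
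- [KS26] R. Kutri and R. Scheichl. Fast-mixing Markov chains without gradients. arXiv:2606.27564, 2026.
- [Liu01] J. S. Liu. *Monte Carlo Strategies in Scientific Computing*. Springer, 2001.
- [LOT14] J. R. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* 61 (2014).
- [LRTV12] A. Louis, P. Raghavendra, P. Tetali and S. Vempala. Many sparse cuts via higher eigenvalues. *STOC*, 2012.
- [Lyk+23] M. B. Lykkegaard, T. J. Dodwell, C. Fox, G. Mingas and R. Scheichl. Multilevel delayed acceptance MCMC. *SIAM/ASA J. Uncertain. Quantif.* 11 (2023).
- [Mic15] L. Miclo. On hyperboundedness and spectrum of Markov operators. *Invent. Math.* 200 (2015).
- [Mon26] P.  Monmarché. General-purpose post-sampling reweighting method for multimodal target measures. arXiv:2602.12027, 2026.
- [TV77] G. M. Torrie and J. P. Valleau. Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. *J. Comput. Phys.* 23 (1977).
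- [WK20] L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. Preprint, 2020.

## A Technical Auxiliary Results

The three results below are known in closely related forms. We prove the versions used above. The first rests on the usual coupling of independence samplers, see [Liu01, DJKW24].

**Lemma A.1.** *The bound (2.2) holds for every $K\ge1$.*

**Proof.** Put $\varepsilon=\Pi(W>K)$. We may assume that $\varepsilon\le1/2$. Start one chain from $\nu$ and one from $\Pi$, and drive both with the same proposals and uniform variables. Since $\nu(W>K)\le\varepsilon$, both initial weights are at most $K$, except with probability at most $2\varepsilon$.

The chain with the larger weight rejects only proposals lighter than its state. It therefore remains the heavier one until it accepts. When it accepts, so does the other chain, and the two merge. If its weight is at most $K$, it accepts at each step with probability at least

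$$\int_{\{W\le K\}}\frac WK\,\mathrm d\nu\ge\frac1{2K}.$$

The coupling inequality gives the claim. ∎

The second is Davies' weighted estimate [Dav89].

**Lemma A.2.** *If $\varphi$ is $L$-Lipschitz and $0\le\phi\in L^2(\tilde\Pi)$, then $\langle\phi,e^{\varphi}P_t(e^{-\varphi}\phi)\rangle\le e^{tL^2}\|\phi\|^2$.*

**Proof.** For bounded $\varphi$, put $F_t=e^{\varphi}P_t(e^{-\varphi}\phi)$. Then

$$\frac{\mathrm d}{\mathrm dt}\|F_t\|^2=-2\int\nabla(e^{\varphi}F_t)\cdot\nabla(e^{-\varphi}F_t)\,\mathrm d\tilde\Pi=-2\mathcal E(F_t)+2\int F_t^2|\nabla\varphi|^2\,\mathrm d\tilde\Pi\le2L^2\|F_t\|^2.$$

Hence $\|F_t\|\le e^{tL^2}\|\phi\|$. For general $\varphi$, truncate and apply Fatou's lemma to the double integral against $\tilde\Pi(\mathrm dx)P_t(x,\mathrm dy)$. ∎

The third is a higher-order Cheeger inequality, used only in Remark 3.6. The Gaussian rounding follows [LRTV12], see also [LOT14].

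**Lemma A.3.** *If $k$ is an integer with $2\le k\le D(R)$, then $k\lesssim N(CR\log k)$.*

**Proof.** We may assume that $k\ge4$. Choose orthonormal $e_1,\dots,e_k\in C_c^\infty$ with $\mathcal E(e_j)\le R$, and put $F=(e_1,\dots,e_k)$. For a standard normal variable $y$, choose $a$ with $\Pr(|y|>a)=1/k$. Then $1\le a^2\le2\log(2k)$, and the Gaussian tail moments satisfy $m_j:=\mathbb E(|y|-a)_+^j\asymp a^{-j}/k$ for $j\in\{2,4\}$.

With $\xi$ standard normal in $\mathbb R^k$, set

$$\phi:=\big(|\xi\cdot F|-a|F|\big)_+.$$

Each point lies in $\{\phi>0\}$ with probability at most $1/k$, and $\mathbb E\|\phi\|^2=km_2\asymp a^{-2}$. The function $(|y|-a)_+^2$ is even. By its Hermite expansion, its covariance at two standard normal variables with correlation $r$ is at most $r^2m_4$. Therefore

$$\operatorname{Var}\|\phi\|^2\le m_4\iint\big(F(x)\cdot F(x')\big)^2\,\mathrm d\tilde\Pi\,\mathrm d\tilde\Pi=km_4\lesssim a^{-4}.$$

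At a point where $F\ne0$, write $\xi=yF/|F|+\xi^\perp$ with $\xi^\perp\perp F$. For $y>a$, the gradient of $\phi$ is the transposed Jacobian of $F$ applied to $\xi^\perp+(y-a)F/|F|$, and the case $y<-a$ is symmetric. Since $y$ and $\xi^\perp$ are independent,

$$\mathbb E\,\mathcal E(\phi)\le(1/k+m_2)\,kR\lesssim R.$$

By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have $\phi\ne0$ and $\mathcal E(\phi)/\|\phi\|^2\le E:=CR\log k$. Let $u$ be the envelope of Lemma 5.1 for this $E$. On that event, applying the lemma to $\phi/\|\phi\|$ gives $\|u\mathbf 1_{\{\phi>0\}}\|\ge3/4$. Taking expectations yields $9c/16\le\|u\|^2/k\le32N(64E)/k$. ∎
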